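# OVERSHOOT GATES CAN MATCH MOMENTUM: NEAR-OPTIMAL RATES IN A RANDOM BASIS AND ON THE LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The overshoot gate of gated LISTA rescales each coordinate of an ISTA step, but never reverses it. We ask how fast such an iteration can converge when the gate has a hidden state and uses $O(n)$ exact arithmetic operations per layer in dimension $n$. For every smooth convex function with a minimizer, written in a uniformly random orthonormal basis, we construct nonnegative gates with error $O(\log^2(nd)/d^2)$ at depth $d$, with high probability. This is Nesterov's rate up to logarithms, whereas predetermined scalar steps cannot beat $d^{-1.2716}$. The construction makes long excursions. Their length is polynomial for strongly convex functions and exponential in $n$ in general. A second nonnegative gate avoids long excursions and attains the dimension-free rate $\tilde O(d^{-3/2})$ in the same model. Finally, on the Lasso with any dictionary that has no zero Gram entry, dictionary-dependent gates that are at least 1 reproduce FISTA exactly, at three layers per iteration.

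## 1 INTRODUCTION

A sparse code of $y\in\mathbb R^m$ in a dictionary $A\in\mathbb R^{m\times n}$ is commonly computed by minimizing

$$F(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_1. \tag{1}$$

After $d$ steps, ISTA has error $O(1/d)$. Momentum improves this to $O(1/d^2)$ (Nesterov, 2004; Beck & Teboulle, 2009).

Wu et al. (2020) proposed an alternative to momentum for learned ISTA (Gregor & LeCun, 2010). Their *overshoot gate* multiplies the ISTA step by an input-dependent vector. They supported it with a one-step argument and with experiments, and left the convergence of adaptive overshoots open.

The question behind their proposal is whether element-wise step lengths can do the work of momentum. A momentum method often moves a coordinate against its current descent direction. A nonnegative gate cannot do so, whatever it remembers.

For scalar steps, giving up momentum is costly. Silver step sizes attain $O(d^{-p})$ on smooth convex functions, where $p=\log_2(1+\sqrt2)\approx1.2716$ (Altschuler & Parrilo, 2025). Following Ma & Chen (2026) and Ye & Liu (2026), Jeong & Hong (2026) proved that this order is optimal among predetermined schedules. A recent preprint reports that adaptive steps can improve on it (arXiv:2612.38130). Full acceleration by step sizes is known under special structure, such as quadratic objectives (Young, 1953) and, asymptotically, separable ones (Altschuler & Parrilo, 2024).

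We show that element-wise gates need no special structure in the function when the coordinates are generic. Our contributions are:

- **A near-optimal rate.** In a random basis, nonnegative gates match Nesterov's method on every smooth convex function with a minimizer, at a logarithmic cost in depth. The gates see only gradients (Theorem 1).
- **Acceleration without long excursions.** In the same model, a more conservative gate attains $\tilde O(d^{-3/2})$ with no dependence on $n$ (Theorem 2).
- **FISTA by overshoots alone.** On problem (1), if $A^TA$ has no zero entry, gates that depend on $A$ and are at least 1 attain $O(1/d^2)$ (Theorem 3).

These results concern what the gated update can achieve. Our gates keep momentum variables in a hidden state, and they differ from the particular formulas trained by Wu et al.

**Notations:** The norm $\|\cdot\|$ is Euclidean, $\odot$ is the element-wise product, and $e_i$ is a coordinate vector. For $B\subseteq\{1,\dots,n\}$, the vector $s_B$ agrees with $s$ on $B$ and is zero elsewhere. A minimizer is denoted by $x^*$, and the minimum value by $F^*$ or $f^*$.

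## 2 BACKGROUND

Let $F=f+\lambda\|\cdot\|_1$, where $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. For $\gamma\ge L$, the ISTA map and its residual are

$$T(x)=\mathrm{soft}_{\lambda/\gamma}\big(x-\nabla f(x)/\gamma\big),\qquad G(x)=x-T(x),$$

where $\mathrm{soft}_b$ is soft thresholding at level $b$. With ISTA's weights, the overshoot update of Wu et al. (2020, Eq. (17)) reads

$$x^{(0)}=0,\qquad x^{(t+1)}=x^{(t)}-o^{(t)}\odot G(x^{(t)}),\qquad t=0,\dots,d-1. \tag{2}$$

Call a move from $x$ to $x'$ *legal* if, for each $i$, either $x_i'=x_i$ or $(x_i'-x_i)G_i(x)<0$. The legal moves are exactly those produced by gates $o\ge0$, so we describe gates by their moves.

**Definition 1.** A gate is *light* if it computes $o^{(t)}$ deterministically from $x^{(t)}$, $G(x^{(t)})$, fixed parameters and a hidden state of $O(n)$ real numbers, using $O(n)$ arithmetic operations and comparisons per layer.

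We use the following standard guarantees.

**Fact 1** (Nesterov, 2004; Tseng, 2008; Beck & Teboulle, 2009). Let $\|x^*\|\le R$.

(a) Set $p_0=z_0=0$, $\theta_k=2/(k+2)$ and

$$w_k=(1-\theta_k)p_k+\theta_kz_k,\qquad p_{k+1}=T(w_k),\qquad z_{k+1}=z_k+\frac{p_{k+1}-w_k}{\theta_k}. \tag{3}$$

Then $F(p_N)-F^*\le2\gamma R^2/(N+1)^2$ for $N\ge1$. The points $z_k$, and hence their convex combinations $p_k$ and $w_k$, lie within $R$ of $x^*$.

(b) Let $\lambda=0$ and $\gamma=L$, and let $f$ be $\mu$-strongly convex with $\kappa=L/\mu$. Set $p_0=w_0=0$ and

$$p_{k+1}=T(w_k),\qquad w_{k+1}=p_{k+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(p_{k+1}-p_k).$$

Then $f(p_N)-f^*\le LR^2e^{-N/\sqrt\kappa}$. By strong convexity, every $w_k$ therefore lies within $5\sqrt\kappa R$ of $x^*$.

## 3 ACCELERATION WITH OVERSHOOT GATES

Sections 3.1 and 3.2 treat smooth objectives in generic coordinates, and Section 3.3 treats the Lasso. The proofs are in the appendix.

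**Assumption 1.** We have $\lambda=0$ and $\gamma=L$, and the objective is $f_U(x)=f(Ux)$. Here $f$ is any fixed convex $L$-smooth function on $\mathbb R^n$ with a minimizer of norm at most $R$, and $U$ is a Haar-distributed orthogonal matrix. The gate knows $L$ and $R$, but neither $f$ nor $U$.

The basis is drawn once and is the same in every layer.

### 3.1 Matching Nesterov's Method in a Random Basis

Suppose that the iterate is at $x$ and that Nesterov's method next queries $w$. The direct move is usually illegal, so we first overshoot $w$ by a large amount in every coordinate. From far away, convexity makes the descent direction point back toward $w$ on average. Each coordinate then returns as soon as its own sign allows.

**Algorithm 1 (steering from $x$ to $w$).** The parameters are an integer $J\ge1$ and amplitudes $K,K'$. Let $C$ consist of the first $\min(n,J+2)$ coordinates, and let $I$ consist of the rest.

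1. If $\nabla f_U(x)=0$, halt. Otherwise put $s=-\operatorname{sign}\nabla f_U(x)$ and move to $w+K's_C+Ks_I$.
2. First with $B=C$ and then with $B=I$, repeat the following layer until $B$ is empty.
   - Let $g$ be the current gradient. If $\langle g,s_B\rangle\le0$, halt.
   - Otherwise, move each $i\in B$ with $s_ig_i>0$ to $w_i$ and remove it from $B$.

To *halt* means to set all remaining gates of the network to zero.

Each layer of step 2 that does not halt returns at least one coordinate. By itself this gives only a bound of $n$ layers. Our main observation is that a random basis reduces the bound to $O(\log n)$.

**Proposition 1** (Fast return). *Under Assumption 1, fix points $\xi,\xi'$ with $\nabla f(\xi)\ne0$, and let $K,K'>\|\xi-\xi'\|$. Run Algorithm 1 with $x=U^T\xi$ and $w=U^T\xi'$. Almost surely, all its moves are legal. With probability at least $1-ne^{-J/e}$, it halts or arrives exactly at $w$ within $2J+3$ layers.*

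The coordinates that remain in $B$ have been selected for repeatedly having the wrong sign, so their next signs are not fresh coin flips. However, after suitable conditioning, the selection consists only of linear inequalities, which preserve log-concavity. Grünbaum's inequality then gives each remaining coordinate probability at least $1/e$ of returning. The block $C$ is set aside because a corner of an orthogonal matrix has a log-concave law once enough rows are left out.

This use of Grünbaum's inequality is borrowed from the center-of-gravity method (Levin, 1965; Newman, 1965). Conditioning a Haar matrix on its action on a subspace is standard in the analysis of message passing (Rangan et al., 2019).

For large amplitudes, a halt far from optimality is unlikely. Steering through Nesterov's query points thus gives our main result.

**Theorem 1.** *Let Assumption 1 hold. For a depth $d\ge1$ and $\delta\in(0,1)$, put*

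$$J=\lceil3\log(2nd/\delta)\rceil,\qquad N=\lfloor d/(2J+3)\rfloor .$$

*(a) There is a light gate $o\ge0$, depending only on $n,d,\delta,L,R$, such that for every $f$, with probability at least $1-\delta$,*

$$f_U(x^{(d)})-f^*\le\frac{2LR^2}{(N+1)^2}\le\frac{2(2J+3)^2LR^2}{d^2}.$$

*Its iterates have norm at most $e^{O(n)}(d/\delta)^{O(1)}R$.*

*(b) If $f$ is also $\mu$-strongly convex and the gate knows $\kappa=L/\mu$, there is a light gate $o\ge0$ such that, with probability at least $1-\delta$,*

$$f_U(x^{(d)})-f^*\le LR^2e^{-N/\sqrt\kappa}.$$

*Its iterates have norm $O(n\kappa^{5/2}R)$.*

### 3.2 Acceleration without Long Excursions

We can also treat the desired momentum step as a debt, which each coordinate pays when its sign allows. The sign mask is that of cautious optimizers (Liang et al., 2024). Carrying the unpaid part forward is a form of error feedback (Seide et al., 2014).

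Rescale so that $L=R=1$. Fix an integer $q\ge2$ and put $\eta=q^{-2}$. A *pass toward $w$* starts with the debt $e=w-x$. At each layer, let $g=\nabla f_U(x)$, and let $v$ be the restriction of $e$ to $\{i:e_ig_i<0\}$. Call the layer *clean* if

$$-\langle g,v\rangle\le\eta(\|g\|+\eta). \tag{4}$$

There are two kinds of pass.

- A *working pass* updates $x\leftarrow x+v-\frac12g\,\mathbf 1_{\rm clean}$ and $e\leftarrow e-v$. It ends after $q$ clean layers.
- A *settling pass* updates $x\leftarrow x+v$ and $e\leftarrow e-v$ until the first clean layer. At that layer it moves to $x-g$ and ends.

All these moves are legal.

**Algorithm 2.** Start with $p_0=z_0=0$. For $k=0,\dots,q-1$, with $\theta_k=2/(k+2)$:

1. From $p_k$, run a working pass toward $w_k=(1-\theta_k)p_k+\theta_kz_k$.
2. Let $\bar p$ be the average of $x-g$ over its clean layers, and set $z_{k+1}=z_k-(2\theta_k)^{-1}\sum_{\rm clean}g$.
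3. Run a settling pass toward $\bar p$, and call its endpoint $p_{k+1}$.

The outer loop is an inexact accelerated scheme in the manner of Güler (1992) and Devolder et al. (2014). The new ingredient is a bound on the number of layers that are not clean.

**Theorem 2.** *Under Assumption 1, Algorithm 2 is a light gate $o\ge0$. Its iterates stay within $(1+30\log(q+1))R$ of $x^*$, and*

$$f_U(p_q)-f^*\le16LR^2/q^3 .$$

*With probability at least $1-q^{-n}$, it uses at most $c\,q^2\log^{5/2}q$ layers, where $c$ is an absolute constant. In terms of a depth budget $d\ge2$, the error is $O(LR^2d^{-3/2}\log^{15/4}d)$.*

### 3.3 Sparse Coding with Gates That Are at Least One

The preceding gates sometimes hold a coordinate still, whereas Wu et al. advocate $o\ge1$. For problem (1) we can meet this requirement, with no logarithmic loss and no randomness. As in LISTA, the parameters may now depend on $A$.

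Let $\gamma>\|A\|_{\rm op}^2$ and $H=A^TA/\gamma$.

**Proposition 2** (Three overshoots suffice). *Suppose that no entry of $H$ is zero. Let $G(x)\neq0$, let $w$ be any target, and let*

$$M\ge\max\{\|T(x)\|,\ \|w\|,\ (\lambda+\|A^Ty\|_\infty)/\gamma\},\qquad M>0.$$

*Then three layers of (2) with $o\ge1$ lead from $x$ exactly to $w$. Given $w$, the gate is light. Its parameters are $M$, the number $\min_{i,j}|H_{ij}|$, and $n$ vectors obtained from $H$ by linear programming.*

**Theorem 3.** *Suppose that $A^TA$ has no zero entry and that $\gamma>\|A\|_{\rm op}^2$. Fix $R,Y>0$. There is a light gate $o\ge1$, depending on $A,\gamma,\lambda,R,Y,d$, with the following property. For every $y$ such that $\|A^Ty\|_\infty\le Y$ and problem (1) has a minimizer of norm at most $R$,*

$$F(x^{(d)})-F^*\le18\gamma R^2/d^2 .$$

The condition on $A$ holds almost surely for Gaussian dictionaries. No bound on coherence or condition number is needed.

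## 4 COMPARISON WITH COMPETITORS

A rotation has no effect on the objective values of a scalar step schedule. The lower bounds of Jeong & Hong (2026) therefore remain valid under Assumption 1. Their hard instances can also be restricted to the span of the minimizer and the queried gradients, which has dimension at most $d+1$. In that dimension, the overhead in Theorem 1 is only $O(\log(d/\delta))$.

**Table 1:** Guarantees under Assumption 1.

| Method | Convex error at depth $d$ | Depth for relative accuracy $\epsilon$, strongly convex case |
|---|---|---|
| Best predetermined scalar steps | $\Theta(d^{-1.2715\ldots})$ | $\tilde\Theta(\kappa^{0.7864\ldots}\log\frac1\epsilon)$ |
| Gates of Theorem 2 | $\tilde O(d^{-3/2})$ | not studied |
| Gates of Theorem 1 | $\tilde O(d^{-2})$ | $\tilde O(\sqrt\kappa\log\frac1\epsilon)$ |
| Nesterov's method | $O(d^{-2})$ | $O(\sqrt\kappa\log\frac1\epsilon)$ |

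The exponent 2 is the best possible for first-order methods in high dimension, and random rotations are the usual way of proving this for randomized methods (Woodworth & Srebro, 2016).

## 5 CONCLUSION

In a random basis, forbidding every coordinate from moving uphill costs only a logarithmic factor in depth on smooth convex problems. On the Lasso with a generic known dictionary, it costs a factor of three, even when every gate must overshoot. In particular, randomly rotated hard functions of polynomial dimension cannot separate element-wise step sizes from momentum by a polynomial factor.

Theorems 1 and 2 do not cover an adversarial basis, an $\ell_1$ term, or the constraint $o\ge1$. Theorems 1 and 3 use large overshoots in exact arithmetic, and we do not claim that they are practical solvers. It remains open whether the exponent 2 can be reached in a random basis without long excursions.

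# APPENDIX

## 6 PROOFS OF THE THEOREMS AND PROPOSITIONS

We use three classical facts. Point masses count as log-concave laws.

**Fact 2** (Prékopa, 1973). Log-concavity of a law is preserved by affine maps, and by conditioning on a convex set of positive probability.

**Fact 3** (Grünbaum, 1960; Lovász & Vempala, 2007). A real log-concave random variable $X$ satisfies $\Pr(X\ge\mathbb EX)\ge1/e$.

**Fact 4** (Eaton, 1989, Ch. 7). If $a+b\le\nu$, an $a\times b$ corner $X$ of a Haar orthogonal $\nu\times\nu$ matrix has density proportional to

$$\det(\mathrm{Id}-X^TX)^{(\nu-a-b-1)/2}\quad\text{on }\{\|X\|_{\rm op}<1\}.$$

This density is log-concave when $a+b<\nu$. Indeed, the determinant equals $\det\left(\begin{smallmatrix}\mathrm{Id}&X\\X^T&\mathrm{Id}\end{smallmatrix}\right)$, and $\log\det$ is concave on positive definite matrices.

### 6.1 Proof of Proposition 1

*Proof.* The vector $\nabla f_U(x)=U^T\nabla f(\xi)$ is uniform on a sphere of positive radius, so almost surely it has no zero entry. Since $K,K'>\|w-x\|$, the first move has sign $s_i$ in coordinate $i$ and is legal. A returning coordinate moves in direction $-s_i$ while $s_ig_i>0$, which is also legal.

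The first move and the block $C$ take at most $J+3$ layers. We may therefore assume that $I\neq\emptyset$, so that $n-|I|=J+2$.

Define sets $B_j$ as follows, whether or not the algorithm has halted earlier. Let $B_1=I$ and $g^j=\nabla f_U(w+Ks_{B_j})$, and put

$$B_{j+1}=\begin{cases}\{i\in B_j:\ s_ig^j_i\le0\}&\text{if }\langle g^j,s_{B_j}\rangle>0,\\ \emptyset&\text{otherwise.}\end{cases}$$

If $B_{J+1}=\emptyset$, the block $I$ takes at most $J$ layers. By Markov's inequality, it suffices to prove

$$\mathbb E|B_{j+1}|\le(1-1/e)\,\mathbb E|B_j|,\qquad1\le j\le J. \tag{5}$$

**Step 1: conditioning.** Fix $j\le J$, a sign vector $\sigma\in\{\pm1\}^I$, and nonempty sets $I=D_1\supseteq\dots\supseteq D_j$. Let $\mathcal E$ be the event that $s$ equals $\sigma$ on $I$ and that $B_l=D_l$ for all $l\le j$.

Let $V\subseteq\mathbb R^I$ be the span of $\sigma_{D_1},\dots,\sigma_{D_j}$. This subspace is deterministic. Condition on the restriction $U|_V$. The following quantities then become constants:

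$$h^0=\nabla f(\xi),\qquad h^l=\nabla f(\xi'+KU\sigma_{D_l}),\qquad m_l=\langle h^l,U\sigma_{D_l}\rangle\qquad(1\le l\le j).$$

Define the array

$$Y_{il}=\sigma_i\langle h^l,Ue_i\rangle,\qquad i\in I,\quad0\le l\le j .$$

The event $\mathcal E$ holds exactly when $m_1,\dots,m_{j-1}>0$ and

$$\begin{aligned}&Y_{i0}<0&&(i\in I),\\&Y_{il}\le0&&(i\in D_{l+1},\ 1\le l<j),\\&Y_{il}>0&&(i\in D_l\setminus D_{l+1},\ 1\le l<j).\end{aligned} \tag{6}$$

**Step 2: log-concavity.** Given $U|_V$, the restriction of $U$ to $V^\perp$ is a uniformly random isometry onto $(UV)^\perp$. Both spaces have dimension $\nu=n-\dim V$.

Each $e_i$ with $i\in I$ is the sum of a vector in $V$ and a vector in $\mathbb R^I\cap V^\perp$. The latter space has dimension $a=|I|-\dim V$. The projections of $h^0,\dots,h^j$ onto $(UV)^\perp$ span a space of dimension $b\le J+1$.

In orthonormal bases of these two spaces, $Y$ is an affine function of an $a\times b$ corner of a Haar $\nu\times\nu$ matrix. It is constant if $a=0$ or $b=0$. Since $\nu-a=J+2>b$, Facts 2 and 4 show that $Y$ is log-concave. The constraints (6) are convex, so $Y$ remains log-concave given $U|_V$ and $\mathcal E$, whenever $\mathcal E$ has positive conditional probability.

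**Step 3: symmetry.** Take $i,i'\in D_j$. Let $\Pi$ be the orthogonal map that swaps $\sigma_ie_i$ with $\sigma_{i'}e_{i'}$ and fixes the other coordinate vectors. It fixes $V$ pointwise, so replacing $U$ by $U\Pi$ preserves the conditional law of $U$.

This replacement swaps rows $i$ and $i'$ of $Y$, and these rows are subject to identical constraints in (6). Given $U|_V$ and $\mathcal E$, the variables $Y_{ij}$ with $i\in D_j$ therefore have a common law. Their sum is the constant $m_j$, so each has mean $m_j/|D_j|$.

**Step 4: conclusion.** If $m_j\le0$, then $B_{j+1}=\emptyset$ on $\mathcal E$. If $m_j>0$, Fact 3 shows that each $i\in D_j$ has $Y_{ij}>0$, and hence leaves, with conditional probability at least $1/e$. In both cases,

$$\mathbb E\big[|B_{j+1}|\mathbf 1_{\mathcal E}\big]\le(1-1/e)\,|D_j|\Pr(\mathcal E).$$

Summing over $\sigma,D_1,\dots,D_j$ gives (5). □

### 6.2 Proof of Theorem 1

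The following lemma controls the points at which Algorithm 1 may halt.

**Lemma 1.** *Let $f$ be convex and differentiable with minimum $f^*$. Let $\Delta,\tau,r,\rho>0$ and $f(\xi)\le f^*+\Delta$. For $u$ uniform on the unit sphere, put $g=\nabla f(\xi+\rho u)$. Then*

$$\Pr\big(f(\xi+\rho u)\le f^*+\Delta,\ \ \|g\|\ge\tau,\ \ \langle g,\rho u\rangle\le r\|g\|\big)\le\frac{n(r+\Delta/\tau)}{\rho}.$$

*Proof.* Let $\beta=(r+\Delta/\tau)/\rho$, and consider the convex set

$$Q=\{v:\ \|v\|\le1,\ f(\xi+\rho v)\le f^*+\Delta\}.$$

Suppose that $u$ satisfies the three conditions, and put $\hat g=g/\|g\|$. Then $Q$ contains the segment from $0$ to $u$. By convexity, every $v\in Q$ satisfies $\rho\langle g,v-u\rangle\le\Delta$. Hence, for $t\in[0,1]$,

$$\langle\hat g,v-tu\rangle\le\frac{\Delta}{\rho\tau}+(1-t)\langle\hat g,u\rangle\le\beta .$$

The whole segment therefore lies within distance $\beta$ of the complement of $Q$.

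The inner parallel bodies of $Q$ are convex subsets of the unit ball, so their surface areas are at most that of the ball. By the coarea formula, the points of $Q$ within $\beta$ of its complement fill at most a fraction $n\beta$ of the ball. The segments above fill a fraction equal to the probability in question. □

*Proof of Theorem 1.* If $N=0$, keep the iterate at $0$. Both bounds then follow from $f(0)-f^*\le LR^2/2$. Assume from now on that $N\ge1$.

The gate stores the variables of the relevant method in Fact 1. When the iterate is at $w_k$, the current residual determines $p_{k+1}$ and $w_{k+1}$, and the gate runs Algorithm 1 toward $w_{k+1}$. At $w_{N-1}$ it takes one plain gradient step to $p_N$, after which all gates are zero. This gate is light.

Both methods in Fact 1 commute with rotations. The points $Uw_k$ are thus the query points of the same method run on $f$, and they do not depend on $U$. Proposition 1 applies to each consecutive pair, provided the amplitudes exceed the distance between them. No independence between different pairs is needed.

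By a union bound, except with probability $dne^{-J/e}\le\delta/2$, the network halts or reaches $p_N$ within $N(2J+3)\le d$ layers. If it reaches $p_N$, Fact 1 gives the claimed error. A halt in step 1 occurs at a minimizer.

It remains to choose the amplitudes and to consider a halt in step 2. Such a halt occurs at a point $x=c+\alpha s_B$ with $B\ne\emptyset$ and $\langle\nabla f_U(x),x-c\rangle\le0$, in one of two situations:

- (i) $c=w$, $\alpha=K$ and $B\subseteq I$;
- (ii) $c=w+Ks_I$, $\alpha=K'$ and $B\subseteq C$.

**Part (b).** Put $D=5\sqrt\kappa R$, $K=3\kappa D$ and $K'=2\kappa\sqrt nK$. Both amplitudes exceed $2D$, which bounds the distance between query points.

In situation (i), $\|\nabla f_U(c)\|\le LD<\mu K$. In situation (ii), $\|\nabla f_U(c)\|\le L(D+K\sqrt n)<\mu K'$. Strong convexity therefore gives

$$\langle\nabla f_U(c+\alpha s_B),s_B\rangle\ge\mu\alpha|B|-\|\nabla f_U(c)\|\sqrt{|B|}>0 .$$

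So step 2 never halts. All iterates lie within $D+K'\sqrt n=O(n\kappa^{5/2}R)$ of $x^*$.

**Part (a).** Put $\epsilon=2LR^2/(N+1)^2$ and

$$\Psi(r)=\frac{4\cdot3^nnd}{\delta}\Big(r+\frac{Lr^3}{2\epsilon}\Big),\qquad K=\Psi(R),\qquad K'=\Psi(R+K\sqrt n).$$

Both amplitudes exceed $2R$, and they give the stated bound on the iterates.

Let $r=R$ in situation (i) and $r=R+K\sqrt n$ in situation (ii). Then $\alpha=\Psi(r)$, and $r$ bounds each of $\|c-x^*\|$, $\|w-x^*\|$ and $\|c-w\|$. At a halting point $x$ with gradient $g$, convexity and $\langle g,x-c\rangle\le0$ imply

$$\begin{aligned}f_U(x)&\le f_U(c)\le f^*+Lr^2/2,\\ f_U(x)-f^*&\le\langle g,c-x^*\rangle\le r\|g\|,\\ \langle g,x-w\rangle&\le\langle g,c-w\rangle\le r\|g\|.\end{aligned}$$

If $f_U(x)-f^*>\epsilon$, then $Ux$ satisfies the three conditions of Lemma 1 with

$$\xi=Uw,\qquad\Delta=Lr^2/2,\qquad\tau=\epsilon/r,\qquad\rho=\|x-w\|\ge\Psi(r).$$

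In each situation, $x-w$ belongs to a deterministic set of at most $3^n$ vectors. For each fixed vector $v$ of this set, $Uv$ is uniform on a sphere, while $Uw$ is deterministic. Lemma 1 bounds the probability for that vector by $\delta/(4\cdot3^nd)$.

Summing over the vectors, the two situations and at most $d$ targets gives at most $\delta/2$. Outside this event, every halt has error at most $\epsilon$. □

### 6.3 Proof of Theorem 2

*Proof.* Recall that $L=R=1$ and $\eta=q^{-2}$. A layer that is not clean has $v\ne0$, so it pays off at least one coordinate. Each pass therefore has at most $n$ such layers and terminates.

**Step 1: accuracy.** During a pass, let $\omega=x+e$. At a clean layer, (4) gives

$$-\langle g,e\rangle\le-\langle g,v\rangle\le\tfrac14\|g\|^2+2\eta^2 .$$

Smoothness and convexity then give, for every $u$,

$$\begin{aligned}f_U(x-g)-f_U(u)&\le\langle g,x-u\rangle-\tfrac12\|g\|^2\\&\le\|\omega-u\|^2-\|\omega-\tfrac12g-u\|^2+2\eta^2 .\end{aligned} \tag{7}$$

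In a settling pass, $\omega=\bar p$ throughout. Taking $u=\bar p$ yields $f_U(p_{k+1})\le f_U(\bar p)+2\eta^2$.

In a working pass, $\omega$ starts at $w_k$, changes by $-g/2$ at clean layers, and is otherwise constant. Take $u=(1-\theta_k)p_k+\theta_kx^*$. Then $\omega-u$ starts at $\theta_k(z_k-x^*)$ and ends at $\theta_k(z_{k+1}-x^*)$. Write $\Delta_k=f_U(p_k)-f^*$. Summing (7) over the $q$ clean layers and using convexity, we obtain

$$q\big(\Delta_{k+1}-(1-\theta_k)\Delta_k\big)\le\theta_k^2\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big)+4q\eta^2 .$$

Let $\Phi_k=q(1-\theta_k)\theta_k^{-2}\Delta_k+\|z_k-x^*\|^2$, so that $\Phi_0\le1$. Since $(1-\theta_{k+1})\theta_{k+1}^{-2}\le\theta_k^{-2}$, we have

$$\Phi_{k+1}\le q\theta_k^{-2}\Delta_{k+1}+\|z_{k+1}-x^*\|^2\le\Phi_k+q\eta^2(k+2)^2\le4 . \tag{8}$$

The last inequality holds because the increments sum to at most $(q+1)^2/q^2<3$. Taking $k=q-1$ gives $\Delta_q\le16/q^3$.

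**Step 2: sizes of iterates and debts.** Sum (7) over any initial part of the working pass, and use $f_U(x-g)\ge f^*$ together with (8). This gives

$$\|\omega-u\|^2\le\theta_k^2\Phi_k+2q\eta^2\le4\theta_k^2 .$$

Hence $\|\omega-w_k\|\le4\theta_k$ throughout the pass, and $\|g\|\le8\theta_k$ at its clean layers.

Let $\mathcal B$ be the coordinate box with opposite corners $p_k$ and $w_k$. During the working pass, $w_k-e\in\mathcal B$, so $x$ is within $4\theta_k$ of $\mathcal B$. It follows that $\bar p$ is within $12\theta_k$ of $\mathcal B$.

Before the last move of the settling pass, each coordinate equals either its value at the start of that pass or its value in $\bar p$. The squared distance to a box is a sum over coordinates, so these iterates are within $13\theta_k$ of $\mathcal B$.

Put $r_k=\max(1,\|p_k-x^*\|)$. By convexity in each coordinate, every $c\in\mathcal B$ satisfies

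$$\|c-x^*\|^2\le r_k^2+\theta_k\|z_k-x^*\|^2\le(r_k+2\theta_k)^2 .$$

The final gradient step does not increase the distance to $x^*$. All iterates of stage $k$ thus lie within $r_k+15\theta_k$ of $x^*$. Summing over $k$, all iterates lie within $r=1+30\log(q+1)$ of $x^*$.

The box has diameter at most $\theta_k(r+2)$. Both passes of stage $k$ therefore start with a debt of norm at most $D_k=\theta_k(r+18)$.

**Step 3: the number of layers.** Let $\Lambda=c_0\sqrt{\log q}$ for a large absolute constant $c_0$, and put

$$J_k=q+\lceil\Lambda D_k/\eta\rceil+1 .$$

We show that, with probability at least $1-q^{-n}$, every pass of every stage $k$ has at most $3J_k$ layers. If $n\le2J_k$, this is automatic.

Suppose that $n>2J_k$, and write $J=J_k$ and $D=D_k$. If a pass has more than $J$ layers, then at least $J-q$ of its first $J$ layers are not clean. Since every term below is nonnegative, (4) gives

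$$S:=\sum_{j=0}^{J-1}\frac{-\langle g_j,v_j\rangle}{\|g_j\|+\eta}>\Lambda D+\eta . \tag{9}$$

We exclude (9) for all possible passes at once. Describe the first $J$ layers by four pieces of data:

- a starting point $\zeta_0$ within $r$ of the fixed minimizer $Ux^*$ of $f$;
- a debt $e$ with $\|e\|\le D$;
- a label in $\{0,\dots,J\}$ for each coordinate, where $v_j$ is the part of $e$ with label $j$;
- step sizes $\alpha_0,\dots,\alpha_{J-1}\in\{0,\frac12\}$.

For any such data, define

$$\zeta_{j+1}=\zeta_j-\alpha_j\nabla f(\zeta_j)+Uv_j,\qquad S=-\sum_{j<J}\big\langle\psi(\nabla f(\zeta_j)),Uv_j\big\rangle,$$

where $\psi(g)=g/(\|g\|+\eta)$. For the data of an actual pass, $\zeta_j=Ux_j$ and this $S$ is the sum in (9).

First fix the data. The vectors $v_j$ are mutually orthogonal. Given $Uv_0,\dots,Uv_{j-1}$, the point $\zeta_j$ is determined, and $Uv_j$ is uniform on a sphere of radius $\|v_j\|$ in a subspace of dimension at least $n/2$.

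A uniform unit vector $X\in\mathbb R^\nu$ satisfies $\mathbb Ee^{\langle a,X\rangle}\le e^{\|a\|^2/(2\nu)}$. Since $\|\psi\|\le1$ and $\sum_j\|v_j\|^2\le D^2$, we get $\mathbb Ee^{tS}\le e^{t^2D^2/n}$ for all $t$. Consequently,

$$\Pr(S>\Lambda D)\le e^{-n\Lambda^2/4}. \tag{10}$$

Next change $\zeta_0$ and $e$ by at most $\beta$ each, keeping the labels and step sizes. The changes in the $v_j$ have norms that sum to at most $\sqrt J\beta$. Gradient steps are nonexpansive, so each $\zeta_j$ changes by at most $2\sqrt J\beta$.

The map $\psi$ is $(1/\eta)$-Lipschitz and $\sum_j\|v_j\|\le\sqrt JD$. Thus $S$ changes by at most $\sqrt J\beta+2JD\beta/\eta$. This is at most $\eta$ when $\beta=\eta^2/(J(1+2D))$.

Take $\beta$-nets of the two balls containing $\zeta_0$ and $e$. Since $J<n$, the number of discretized data is at most

$$(1+2r/\beta)^n(1+2D/\beta)^n(J+1)^n2^J\le(c_0q)^{c_1n}$$

for an absolute constant $c_1$. For large $c_0$, inequality (10) and a union bound over these data and the $q$ stages exclude (9), except with probability $q^{-n}$.

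The total number of layers is then at most

$$\sum_{k<q}6J_k=O\Big(q^2+q^2\Lambda r\sum_{k<q}\theta_k\Big)=O(q^2\log^{5/2}q).\qquad□$$

### 6.4 Proof of Proposition 2

*Proof.* Soft thresholding changes each coordinate by at most $\lambda/\gamma$. Hence, for all $z$,

$$G(z)=Hz+E(z),\qquad\|E(z)\|_\infty\le M. \tag{11}$$

**Step 1: the parameters.** Fix $j$, let $\sigma=\operatorname{sign}(He_j)$, and let $\Sigma=\operatorname{diag}(\sigma)$. We claim that there is a vector $u^j$ with

$$\Sigma Hu^j\ge\mathbf 1,\qquad\Sigma(\mathrm{Id}-H)u^j\ge\mathbf 1. \tag{12}$$

The argument adapts the classical proof that P-matrices are semipositive (Gale & Nikaido, 1965). Gordan's alternative says that either $Pu>0$ has a solution, or $P^Ta=0$ for some nonzero $a\ge0$. If (12) were infeasible, there would thus be $a,b\ge0$, not both zero, with

$$H\Sigma a+(\mathrm{Id}-H)\Sigma b=0 .$$

Since $0\preceq H\prec\mathrm{Id}$, this implies

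$$0\le\langle a,b\rangle=-(\Sigma a)^T(\mathrm{Id}-H)^{-1}H(\Sigma a)\le0 .$$

Therefore $H\Sigma a=0$ and $b=0$. But then $0=\langle He_j,\Sigma a\rangle=\sum_i|H_{ij}|a_i$, which forces $a=0$. This contradiction proves the claim. Adding the two inequalities in (12) also gives $\Sigma u^j\ge2\cdot\mathbf 1$.

**Step 2: the three layers.** Let $K=3M/\min_{i,j}|H_{ij}|$, so that $K\ge3M$. Choose $j$ with $G_j(x)\ne0$, and put $\varepsilon=\operatorname{sign}G_j(x)$. With $\sigma$ and $u^j$ as in Step 1, the route is

$$x\ \longrightarrow\ x'=T(x)-\varepsilon Ke_j\ \longrightarrow\ x''=w+\varepsilon Ku^j\ \longrightarrow\ w .$$

The first layer uses $o_j=1+K/|G_j(x)|$ and $o_i=1$ for $i\ne j$.

For the other two layers, a move from $z$ to $z^+$ uses $o_i=1+(T(z)-z^+)_i/G_i(z)$. It is enough to check that $G_i(z)\neq0$ and that this ratio is nonnegative.

At $x'$, equation (11) gives $\|G(x')+\varepsilon KHe_j\|_\infty\le2M$. Thus $G_i(x')$ is nonzero and has sign $-\varepsilon\sigma_i$. Also $\|T(x')\|_\infty\le\|x'\|+M\le K+2M$, so

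$$\varepsilon\sigma_i\,(T(x')-x'')_i\le(K+2M)+M-2K\le0 .$$

The second layer therefore has $o\ge1$.

At $x''$, equations (11) and (12) give

$$\varepsilon\sigma_iG_i(x'')\ge K-2M>0,\qquad\varepsilon\sigma_i\,(T(x'')-w)_i\ge K-2M>0 .$$

The third layer also has $o\ge1$. Each gate is computed in $O(n)$ operations. □

### 6.5 Proof of Theorem 3

*Proof.* The gate stores the variables of (3). By Fact 1, every $w_k$ and every $T(w_k)=p_{k+1}$ has norm at most $2R$. Proposition 2 therefore applies with $M=\max\{2R,(\lambda+Y)/\gamma\}$.

If $G(w_k)=0$, then $w_k$ is a minimizer and the iterate stays there. Otherwise, three layers lead from $w_k$ to $w_{k+1}$.

Put $N=\lceil d/3\rceil$. After $3(N-1)$ layers the iterate is $w_{N-1}$, and one layer with $o=1$ reaches $p_N$. This uses $3N-2\le d$ layers. Any remaining layers are plain ISTA steps, which do not increase $F$. Hence

$$F(x^{(d)})-F^*\le\frac{2\gamma R^2}{(N+1)^2}\le\frac{18\gamma R^2}{d^2}.\qquad□$$
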